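# How Much Faster Than ADMM Can Peaceman-Rachford Splitting with Proximal Terms Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peaceman-Rachford splitting method (PRSM) with two relaxation factors and two proximal terms is reported to outperform ADMM, although their known worst-case rates have the same order. We bound the advantage on each individual convex problem. Suppose PRSM brings the KKT residual below $\epsilon$ in $N$ iterations from every point of a ball. If its proximal terms add up to a scalar matrix in the constraint space, then ADMM with an explicit penalty reaches $2\epsilon$ in $O(N\log(1/\epsilon))$ iterations and inherits every polynomial rate of PRSM. For general proximal terms the bound is $O(N^2\log(1/\epsilon))$. The constants do not depend on the problem. We construct examples showing that the logarithm in the first bound is necessary, even for arbitrarily small over-relaxation, and that the exponent 2 in the second is optimal.

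## 1 Introduction

We study the separable convex program
$$\min\ \theta_1(\boldsymbol x_1)+\theta_2(\boldsymbol x_2)\quad\text{s.t.}\quad A\boldsymbol x_1+B\boldsymbol x_2=\boldsymbol b,\tag{1}$$
where $\boldsymbol b\in\mathbb R^m$ and the matrices $A,B$ have full column rank. The functions $\theta_1,\theta_2$ are closed, proper and convex, and they absorb any set constraints.

It has been observed since Lions and Mercier [2] and Gabay [3] that PRSM, when it converges, tends to beat Douglas-Rachford splitting, and hence ADMM. He et al. [5] secured convergence with a relaxation factor. Gu, Jiang and Han [6] allowed two factors $\alpha,\gamma$ and two proximal matrices $S,T$. Na, Ma and Kolar [1] combined this scheme with a variance-reduced inner loop to obtain SS-PRSM. They list the freedom in $(\alpha,\gamma,S,T)$ among its main advantages and report gains over ADMM-based methods. This raises the question of how much that freedom can gain.

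Most existing comparisons concern the worst case over a class of problems. Sublinear rates are given in [7], and linear rates under smoothness and strong convexity in [8, 9]. Chen et al. [10] obtain ergodic upper bounds for the two methods that differ by a factor of two. The same authors [11] prove an $\Omega(K^{-1/2})$ worst-case bound for the KKT residual of ADMM. Such results leave room for a large gap on a particular problem.

Trajectories have been studied locally near a solution [12], in the limit of infinite penalty [13], and in slow regions of conic programs [14]. We know of no global comparison of the two methods that holds on every instance. Our contributions are:

- We prove an instance-by-instance lower bound for PRSM in terms of ADMM. Relaxation factors and scalar proximal terms gain at most a logarithmic factor. General proximal terms gain at most a square root, up to that factor.
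- We show that the logarithm is attained for every $\alpha\in(0,1]$ with $\gamma=1$. For classical PRSM it is attained against all ADMM penalties at once, so no factor-of-two rule holds for convex problems.
- We show that every non-scalar choice of proximal terms attains the square root on some problem, provided $\alpha<1$ and $m\ge3$. So does the truncated inner loop of [1].

Section 2 recalls the algorithms, and Section 3 matches PRSM with an ADMM penalty. Section 4 gives the lower bound, Section 5 the examples, and Section 6 concludes. Full proofs are in the supplementary materials.

**Notations.**

- $\|x\|_S^2=x^TSx$ and $s=\alpha+\gamma$.
- $R_f=2\,\mathrm{prox}_f-I$. This map is nonexpansive, and $R_f(x+p)=x-p$ for $p\in\partial f(x)$.
- $E(a,b)=(a,a,b)$ for $a,b\in\mathbb R^m$.
- $C,c>0$ and the constants in $O(\cdot)$ depend only on the algorithm parameters and may change from line to line.

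## 2 Background

Let $L_\beta$ be the augmented Lagrangian of (1), with multiplier term $-\langle\lambda,A\boldsymbol x_1+B\boldsymbol x_2-\boldsymbol b\rangle$. By PRSM we mean the following scheme of [6].

> **Algorithm 1** (one iteration)
> 1. $\boldsymbol x_1^+=\arg\min L_\beta(\cdot,\boldsymbol x_2,\lambda)+\frac12\|\cdot-\boldsymbol x_1\|_S^2$;
> 2. $\lambda'=\lambda-\alpha\beta(A\boldsymbol x_1^++B\boldsymbol x_2-\boldsymbol b)$;
> 3. $\boldsymbol x_2^+=\arg\min L_\beta(\boldsymbol x_1^+,\cdot,\lambda')+\frac12\|\cdot-\boldsymbol x_2\|_T^2$;
> 4. $\lambda^+=\lambda'-\gamma\beta(A\boldsymbol x_1^++B\boldsymbol x_2^+-\boldsymbol b)$.

With $S=T=0$, the choice $(\alpha,\gamma)=(0,1)$ is ADMM and $(1,1)$ is classical PRSM. SS-PRSM approximates line 1 by taking $M-1$ SVRG steps of size $\eta$ from $\boldsymbol x_1$ and averaging the $M$ points visited. Our lower bound concerns Algorithm 1 with exact solves, and we return to the inner loop in Section 5.3. No convergence result of [1] is used.

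Put $x=A\boldsymbol x_1$ and $z=\boldsymbol b-B\boldsymbol x_2$. Define $f(x)=\theta_1(\boldsymbol x_1)$ and $g(z)=\theta_2(\boldsymbol x_2)$, extended by $+\infty$. Write $S=A^TS_0A$ and $T=B^TT_0B$ with $S_0,T_0\succeq0$. One iteration is then the map $\mathcal P:w=(x,z,\lambda)\mapsto w^+$ given by
$$\begin{aligned}
p^+&=\lambda-\beta(x^+-z)-S_0(x^+-x)\in\partial f(x^+),\\
q^+&=-\lambda+\alpha\beta(x^+-z)+\beta(x^+-z^+)-T_0(z^+-z)\in\partial g(z^+),\\
\lambda^+&=\lambda-\alpha\beta(x^+-z)-\gamma\beta(x^+-z^+).
\end{aligned}\tag{2}$$
If $\gamma=\beta=1$ and $S=T=0$, then after the first step $u=z-\lambda$ follows the relaxed Douglas-Rachford iteration [4]:
$$u^+=(1-\tau)u+\tau\mathcal Ru,\qquad \mathcal R=R_fR_g,\qquad \tau=\tfrac{1+\alpha}2.\tag{3}$$
If $\mathcal R$ is linear with spectral radius $r$, then ADMM has spectral radius at most $(1+r)/2$. This explains the factor of two on quadratic problems.

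## 3 Matching PRSM with ADMM

The ergodic criterion of [1] cannot separate the methods by order. By (2), the average of the first $K$ iterates violates the constraint by exactly $\|\mu_0-\mu_K\|/(s\beta K)$, where $\mu=\lambda+\alpha\beta z$. We therefore compare last iterates.

Let $\bar\beta$ be the penalty of ADMM. For both methods we use the KKT residual
$$\mathrm{res}_k=\big(\bar\beta\|x_k-z_k\|^2+\bar\beta^{-1}\|p_k+q_k\|^2\big)^{1/2}.$$
Multiplying $x,z$ by $\sqrt{\bar\beta}$ and dividing $\lambda,p,q$ by $\sqrt{\bar\beta}$ divides $\beta,S_0,T_0$ by $\bar\beta$. We work in these normalized variables, in which $\bar\beta=1$.

We call the proximal terms *scalar* if $S_0+T_0=\sigma I$ for some $\sigma\ge0$. In that case the *matched penalty* and the *speed* are
$$\bar\beta=\sqrt{(s-\alpha\gamma)\beta^2+s\beta\sigma},\qquad h=s\beta/\bar\beta.\tag{4}$$
For $\alpha,\gamma\le1$, the inequality $\alpha\gamma\le s^2/4$ gives $h\le2$, with equality for classical PRSM. Every parameter setting tabulated in [1] is scalar, with $h$ between $0.34$ and $0.81$.

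Given a set $\mathcal W$ of starting points, let $N_{\rm P}(\epsilon)$ be the least $N\ge1$ such that PRSM has $\mathrm{res}_k\le\epsilon$ for all $k\ge N$ and all starts in $\mathcal W$. Define $N_{\rm A}(\epsilon)$ in the same way for ADMM. Both quantities refer to one fixed problem.

## 4 Convergence Analysis

We make two assumptions.

**A1** $\alpha\in[0,1]$, $\gamma\in(0,1]$ and $\beta>0$.

**A2** $\mathcal W$ is bounded, and ADMM maps it into itself.

A1 contains the range $[0,1)\times(0,1]$ of [1, Section 2] as well as classical PRSM. A2 holds for a single bounded ADMM trajectory. It also holds for the ball
$$\{w:\ \|(z,\lambda)-(z^*,\lambda^*)\|\le R,\ \|x-z^*\|\le2R\}\tag{5}$$
around a KKT point. We measure distances in the seminorm of [1, 6], which can be written as
$$\|w\|_G^2=\|x\|_{S_0}^2+\|z\|_{T_0}^2+(1-\alpha)\beta\|z\|^2+\tfrac1{s\beta}\|\lambda+\alpha\beta z\|^2.$$

Take an ADMM trajectory that has made at least one step, and write its iterates as $(X_{j-1},Z_j,\Lambda_j)$ for $j\ge0$. Let $V(t)$ interpolate $(Z_j,\Lambda_j)$ linearly. Set $u_j=Z_j-\Lambda_j$ and $\rho_j=\|u_{j+1}-u_j\|$. The sequence $\rho_j$ is nonincreasing and bounds the residual of the next iterate.

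The first lemma says that PRSM follows this trajectory at speed $h$, with an error governed by the progress of ADMM.

**Lemma 4.1.** *Assume A1, scalar proximal terms and the matched penalty. Start PRSM at $w_0=(X_1,Z_2,\Lambda_2)$ and put $t_k=2+hk$. If $t_k\le K-3$, then*
$$\|w_k-EV(t_k)\|_G\le C\rho_0+C\sqrt{k(\rho_0^2-\rho_K^2)}.$$

This is in the spirit of the nonlinear Chernoff $\sqrt n$ estimate [15], which compares the powers of one nonexpansive map with its semigroup. Here the two maps are nonexpansive in different seminorms, and we need the factor $\rho_0^2-\rho_K^2$ in place of $\rho_0^2$.

The second lemma says that if ADMM stalls, then PRSM also stalls.

**Lemma 4.2.** *Assume A1. There are constants $\delta\in(0,1)$, $c>0$ and $K_0$ with the following property. If $K\ge K_0$ and $\rho_K^2\ge(1-\delta^2)\rho_0^2$, then PRSM started from a suitable iterate of the ADMM trajectory has $\mathrm{res}_k\ge\rho_0/2$*

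*(a) for some $k\ge K/(2h)$, if the proximal terms are scalar and the penalty is matched;*

*(b) for all $1\le k\le c\sqrt K$, for any proximal terms and any penalty.*

Our main result follows.

**Theorem 4.3.** *Assume A1 and A2. Let $\varrho$ be the supremum of $\rho_0$ over starts in $\mathcal W$. Let $0<\epsilon\le\varrho$ and $J=\lfloor\log_2(\varrho/\epsilon)\rfloor$.*

*(a) For scalar proximal terms and the matched penalty,*
$$N_{\rm A}(2\epsilon)\le C\sum_{l=0}^JN_{\rm P}(2^l\epsilon)\le C(J+1)N_{\rm P}(\epsilon).$$

*(b) For any proximal terms and any penalty,*
$$N_{\rm A}(2\epsilon)\le C\sum_{l=0}^JN_{\rm P}(2^l\epsilon)^2\le C(J+1)N_{\rm P}(\epsilon)^2.$$

*The constant depends only on $\alpha,\gamma$ and the normalized values of $\beta,\|S_0\|,\|T_0\|$. It is independent of $f$, $g$, $\mathcal W$ and the dimension.*

The idea is that, by Lemma 4.2, ADMM cannot remain at one residual level much longer than PRSM needs to pass that level. We then sum over dyadic levels.

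For polynomial rates the sums are geometric and the logarithm disappears. If PRSM has residual $O(k^{-\nu})$ uniformly on $\mathcal W$, then ADMM has residual $O(k^{-\nu})$ in case (a) and $O(k^{-\nu/2})$ in case (b).

## 5 Examples

In each example the origin is a KKT point, and $\mathcal W$ is the ball (5) with $R=1$. Each method is measured in the variables normalized by its own penalty. We call ADMM *$n$-slow* if some start with $\|w_0\|\le1$ gives
$$\mathrm{res}_k\ge\frac1{Cn}\Big(1-\frac Cn\Big)^k\quad\text{for all }k\ge1.$$

### 5.1 Arbitrarily small over-relaxation

**Theorem 5.1.** *Fix $\alpha\in(0,1]$, $\gamma=\beta=1$ and $S=T=0$. For every large $n$ there is a problem (1), with quadratic $\theta_1$, on which PRSM satisfies*
$$\mathrm{res}_k\le C^n(3/4)^k\|w_0\|$$
*from every start, while ADMM with the matched penalty $1$ is $n$-slow.*

At $\epsilon=2^{-n}$ we get $N_{\rm P}(\epsilon)=O(n)$, $J=O(n)$ and $N_{\rm A}(2\epsilon)=\Omega(n^2)$. Thus Theorem 4.3(a) is attained up to a constant. Even $\alpha=0.01$ can turn an asymptotic convergence factor arbitrarily close to $1$ into one that is at most $3/4$.

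### 5.2 Consensus on a path

For classical PRSM, a simpler problem defeats every tuning of ADMM.

**Theorem 5.2.** *There is a strongly convex $\theta:\mathbb R^3\to\mathbb R$ with Lipschitz gradient such that, for every large even $n$, the problem*
$$\min\ \theta(y_0)\quad\text{s.t.}\quad y_{i-1}=y_i,\quad i=1,\dots,n,$$
*split into even and odd nodes, has the following properties. Classical PRSM with $\beta=1$ solves it exactly within $2n+2$ iterations from every start. ADMM is $n$-slow for every penalty, with an absolute constant $C$.*

### 5.3 Non-scalar proximal terms and inner loops

**Theorem 5.3.** *Assume A1 and $\alpha<1$. Fix $S_0,T_0\succeq0$ on $\mathbb R^m$, $m\ge3$, whose sum is not scalar. For every small $\omega>0$ there is a quadratic problem on which PRSM satisfies*
$$\mathrm{res}_k\le C(1-c\omega)^k\|w_0\|$$
*from every start. On the same problem, ADMM with any penalty has a start with $\|w_0\|\le1$ and*
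$$\mathrm{res}_k\ge\tfrac{\omega}{\sqrt2}(1+\omega^2)^{-k/2}.$$
*The same separation holds for SS-PRSM with one sample, $S=T=0$, and any fixed $\eta>0$ and $M\ge2$.*

At $\epsilon=\omega^2$ the iteration counts are $O(\omega^{-1}\log\frac1\omega)$ and $\Omega(\omega^{-2}\log\frac1\omega)$. So the exponent in Theorem 4.3(b) is optimal, and part (a) fails for every such non-scalar choice.

The slow mode is the familiar pair of nearly parallel lines [16]. The proximal term couples its rotation to a damped coordinate, as in hypocoercivity [17].

## 6 Conclusion

On any one problem, relaxation factors and scalar proximal terms save at most a logarithmic factor over ADMM with the penalty (4). Non-scalar proximal terms, including those created by a truncated inner loop, can save a square root. For exact solves with fixed proximal terms, they cannot save more than that and a logarithm.

We have not shown that the logarithm is necessary when $\gamma<1$ or $\sigma>0$, or that it is necessary in Theorem 4.3(b). The lower bound also does not cover $\gamma>1$ or noisy inner loops.

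## Supplementary Materials

### • Preliminaries

**One PRSM step.** Put $\mu=\lambda+\alpha\beta z$ and $r=x^+-z^+$. By (2), $\mu^+=\mu-s\beta r$ and
$$p^++q^+=\alpha\beta r-\big((1-\alpha)\beta I+T_0\big)(z^+-z)-S_0(x^+-x).$$
Together these say that
$$(p^++q^+,\ x^+-z^+)=E^TG(w-w^+).\tag{6}$$

Now let all symbols denote differences between two runs. Monotonicity of $\partial f$ and $\partial g$ gives
$$\begin{aligned}0&\le\langle x^+,p^+\rangle+\langle z^+,q^+\rangle\\&=\langle r,\mu\rangle-\beta\|r\|^2-(1-\alpha)\beta\langle z^+-z,x^+\rangle-\langle x^+,S_0(x^+-x)\rangle-\langle z^+,T_0(z^+-z)\rangle.\end{aligned}$$
Completing squares gives the two-run form of the contraction estimate of [5, 6]:
$$\|w^+\|_G^2\le\|w\|_G^2-(1-\alpha)\beta\|x^+-z\|^2-(1-\gamma)\beta\|r\|^2-\|x^+-x\|_{S_0}^2-\|z^+-z\|_{T_0}^2.\tag{7}$$
Hence $\mathcal P$ is nonexpansive in $\|\cdot\|_G$.

The outputs $x^+,p^+,z^+,q^+,\lambda^+$ are also Lipschitz functions of $w$ with respect to $\|\cdot\|_G$. Indeed, (2) inverts the strongly monotone operators $\partial f+\beta I+S_0$ and $\partial g+\beta I+T_0$ at the points $\mu+(1-\alpha)\beta z+S_0x$ and $-\mu+(1+\alpha)\beta x^++T_0z$.

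**The ADMM trajectory.** Let $P_j\in\partial f(X_j)$ be the subgradient in (2), and note that $-\Lambda_j\in\partial g(Z_j)$. Put $(a_j,b_j)=V(j+1)-V(j)$ and $d_j=a_j-b_j=u_{j+1}-u_j$. Then (2) gives
$$X_j=Z_j+d_j,\qquad P_j=\Lambda_j-d_j.\tag{8}$$
The residual of iterate $j+1$ is $\|(a_j,b_j)\|$. Since $\langle a_j,b_j\rangle\le0$, it lies in $[\rho_j/\sqrt2,\rho_j]$. Expanding with (8),
$$\rho_j^2-\rho_{j+1}^2=\|d_{j+1}-d_j\|^2+2\langle X_{j+1}-X_j,P_{j+1}-P_j\rangle+2\langle a_j,-b_j\rangle.\tag{9}$$
All three terms on the right are nonnegative.

We also need the second differences of $y_j=Z_j+\Lambda_j=R_gu_j$. Nonexpansiveness of $R_g$ gives $\|y_{j+1}-y_j\|\le\rho_j$. Since $R_fy_j=u_j+2d_j$, nonexpansiveness of $R_f$ gives
$$\begin{aligned}\|y_2-y_0\|^2&\ge\|-d_0+d_1+2d_2\|^2\\&=-2\rho_0^2+2\rho_1^2+4\rho_2^2+\|d_0-d_1\|^2+2\|d_0-d_2\|^2-2\|d_1-d_2\|^2.\end{aligned}$$
By the parallelogram law and (9), $\|y_2-2y_1+y_0\|^2\le6(\rho_0^2-\rho_2^2)$. Combining this with the bound on $d_1-d_0$ and shifting indices,
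$$\|(a_{j+1},b_{j+1})-(a_j,b_j)\|^2\le\tfrac72(\rho_j^2-\rho_{j+2}^2).\tag{10}$$

### • Proof of Lemma 4.1

After normalization, (4) reads $h=s\beta$ and $(s-\alpha\gamma)\beta^2+h\sigma=1$. Since $\alpha^2\le s-\alpha\gamma$, we have $\alpha\beta\le1$.

Interpolate $X,P,Z,\Lambda$ linearly. For each $k$, let $(a,b)$ be the right derivative of $V$ at $t_k$. Put $e=\gamma\beta a-b$ and $r=-\alpha\beta a-b$, and define
$$\begin{gathered}(\tilde x_k,\tilde p_k)=(X,P)(t_k-1-\alpha\beta),\qquad(\tilde z_k,\tilde q_k)=(Z,-\Lambda)(t_k),\\ \tilde\lambda_k=\Lambda(t_k)+(1-\gamma)\beta r-hT_0a.\end{gathered}$$
We show that $\tilde w_k=(\tilde x_k,\tilde z_k,\tilde\lambda_k)$ is almost a PRSM trajectory.

Let $\epsilon_k^2=\rho^2_{\lfloor t_k\rfloor-2}-\rho^2_{\lfloor t_k\rfloor+3}$, and write $\simeq$ for equality up to $O(\epsilon_k)$. By (8)–(10), for $|t|\le2$ the slope of $V$ at $t_k+t$ is $\simeq(a,b)$, and
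$$X(t_k+t)\simeq Z(t_k)+(t+1)a-b,\qquad P(t_k+t)\simeq\Lambda(t_k)+(t+1)b-a.$$
Consequently
$$\begin{gathered}\tilde x_{k+1}-\tilde z_k\simeq e,\qquad \tilde x_{k+1}-\tilde z_{k+1}\simeq r,\qquad \tilde w_{k+1}-\tilde w_k\simeq h(a,a,b),\\ \tilde p_{k+1}\simeq\Lambda(t_k)+\gamma\beta b-a,\qquad\tilde q_{k+1}\simeq-\Lambda(t_k)-hb.\end{gathered}$$
Since $\alpha\beta e+\gamma\beta r=-hb$, these points satisfy the second and third equations of (2) up to $O(\epsilon_k)$. The right side of the first equation is
$$\simeq\Lambda(t_k)+(1-\gamma)\beta r-\beta e-h\sigma a=\Lambda(t_k)+\gamma\beta b-\big[(s-\alpha\gamma)\beta^2+h\sigma\big]a.$$
The bracket equals $1$, so the first equation also holds up to $O(\epsilon_k)$.

The interpolated pairs need not lie on the graphs of $\partial f$ and $\partial g$. We handle this with the two-point transportation formula of [18]. For $p\in\partial f(x)$ and $t\in[0,1]$, averaging the monotonicity inequalities at $j$ and $j+1$ gives
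$$\langle x-X(j+t),p-P(j+t)\rangle\ge-t(1-t)\langle X_{j+1}-X_j,P_{j+1}-P_j\rangle.$$
By (9), the right side is at least $-\epsilon_k^2$ at the times in question. The same holds for $\partial g$.

Apply an exact step to $\tilde w_k$. Then $p^+-\tilde p_{k+1}\simeq-(\beta I+S_0)(x^+-\tilde x_{k+1})$, and therefore
$$\beta\|x^+-\tilde x_{k+1}\|^2\le C\epsilon_k\|x^+-\tilde x_{k+1}\|+\epsilon_k^2.$$
So $x^+\simeq\tilde x_{k+1}$. The same argument gives $z^+\simeq\tilde z_{k+1}$, and then $\lambda^+\simeq\tilde\lambda_{k+1}$. By (7),
$$\|w_{k+1}-\tilde w_{k+1}\|_G\le\|w_k-\tilde w_k\|_G+C\epsilon_k.$$

Each decrement $\rho_j^2-\rho_{j+1}^2$ occurs in at most $1+5/h$ of the numbers $\epsilon_i^2$. By Cauchy-Schwarz, $\sum_{i<k}\epsilon_i\le C\sqrt{k(\rho_0^2-\rho_K^2)}$. Finally, $w_0-\tilde w_0$ and $\tilde w_k-EV(t_k)$ are both $O(\rho_0)$. ∎

### • Proof of Lemma 4.2

Put $\rho=\rho_0$ and $n=\lceil\sqrt K\rceil$. For $i\le j\le i'$, (9) and Cauchy-Schwarz give $\|d_j-d_i\|^2\le(i'-i)(\rho_i^2-\rho_{i'}^2)$.

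Call $[i,i']\subset[0,K]$ *straight* if $i'-i\le C\sqrt K$ and $\rho_i^2-\rho_{i'}^2\le C\delta^2\rho^2/\sqrt K$. On a straight interval, summing the $d_j$ gives
$$\|u_{i'}-u_i\|\ge(1-C\delta)(i'-i)\rho.\tag{11}$$
The total decrease of $\rho_j^2$ on $[0,K]$ is at most $\delta^2\rho^2$. So among any $c\sqrt K$ non-overlapping intervals of length $O(\sqrt K)$, one is straight.

**(a)** For large $K$, the range $[K/(2h),(K-5)/h]$ contains at least $\sqrt K/(3h)$ non-overlapping integer windows $[k,k+n]$. Choose one for which $i=\lfloor t_k\rfloor$ and $i'=\lfloor t_{k+n}\rfloor$ bound a straight interval. Let
$$D=(D_1,D_2)=(X_{i'}-X_i,\ P_{i'}-P_i).$$
By (8), $D=V(t_{k+n})-V(t_k)+O(\rho)$. By (11), $\|D\|\ge(1-C\delta)hn\rho/\sqrt2-C\rho$. From (4) and monotonicity of $\partial f$,
$$\langle D,E^TGED\rangle=\tfrac1h\|D\|^2+\tfrac{2\alpha}s\langle D_1,D_2\rangle\ge\tfrac1h\|D\|^2.$$
Hence $\|E^TGED\|\ge\|D\|/h$. Summing (6) over the window and applying Lemma 4.1 at both ends,
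$$\sum_{l=k+1}^{k+n}\mathrm{res}_l\ge\|E^TG(w_k-w_{k+n})\|\ge\frac{\|D\|}h-C\rho(1+\delta\sqrt K)\ge n\rho\Big(\frac1{\sqrt2}-C\delta-\frac Cn\Big).$$
For small $\delta$ and large $K_0$, some term is at least $\rho/2$.

**(b)** Choose a straight interval $[i,i+n]\subset[1,K]$ and start PRSM at $w_0=(X_{i-1},Z_i,\Lambda_i)$. By (8), the graph points $(X_i,P_i)$ and $(Z_i,-\Lambda_i)$, with $\lambda^+=\Lambda_i$, satisfy (2) up to $O(\rho)$. Strong monotonicity gives $w_1-w_0=O(\rho)$ and $z_1+q_1=u_i+O(\rho)$.

By (7), $\|w_{k-1}-w_0\|_G\le Ck\rho$. The outputs are Lipschitz in $\|\cdot\|_G$, so $v=z_k+q_k$ satisfies $\|v-u_i\|\le Ck\rho$. Since $\mathcal Rv=R_f(z_k-q_k)$ and $R_f(x_k+p_k)=x_k-p_k$,
$$\|\mathcal Rv-v\|\le\|(z_k-q_k)-(x_k+p_k)\|+\|(x_k-p_k)-(z_k+q_k)\|\le2\,\mathrm{res}_k.$$
Apply the nonexpansive map $(I+\mathcal R)/2$ to both $u_i$ and $v$, $n$ times. With (11), this yields
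$$(1-C\delta)n\rho\le\|u_{i+n}-u_i\|\le2\|v-u_i\|+n\,\mathrm{res}_k.$$
Thus $\mathrm{res}_k\ge\rho(1-C\delta-Ck/n)$, which proves the claim. ∎

### • Proof of Theorem 4.3

Fix an ADMM trajectory in $\mathcal W$ and a level $\epsilon'=2^l\epsilon$. We may assume that $N=N_{\rm P}(\epsilon')$ is finite. Put $K=K_0+\lceil2hN\rceil$ in case (a), and $K=K_0+\lceil(N/c)^2\rceil$ in case (b).

Suppose that $\rho_j>2\epsilon'$ and $\rho_{j+K}^2\ge(1-\delta^2)\rho_j^2$. Lemma 4.2, applied from index $j$, gives a start from which PRSM has $\mathrm{res}_k>\epsilon'$ for some $k\ge N$. That start lies in $\mathcal W$ by A2, contradicting the definition of $N$.

So $\rho_j^2$ shrinks by the factor $1-\delta^2$ every $K$ steps while $\rho_j>2\epsilon'$. At most $CK$ indices therefore have $\rho_j\in(2\epsilon',4\epsilon']$. For $0\le l\le J$ these intervals cover $(2\epsilon,\varrho]$. Since $\rho_j$ is nonincreasing and bounds the next residual, summing over $l$ finishes the proof. ∎

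### • Slow spirals

The next two proofs use the same device. The space is a product of copies of $\mathbb V=\mathbb C\times\mathbb R$, and $R_g0=0$. The map $\mathcal R$ is positively homogeneous and commutes with simultaneous rotation of the complex coordinates.

Call $u=(u^{\mathbb C},u^{\mathbb R})\ne0$ a *spiral* if
$$\mathcal Ru=(\nu u^{\mathbb C},\nu_0u^{\mathbb R}),\qquad \nu_0=|1+\nu|-1.$$
Start ADMM from $z=\mathrm{prox}_gu$, $\lambda=z-u$, $x=0$, so that $\|w_0\|\le\|u\|$. Each step rotates the spiral and multiplies it by $(1+\nu_0)/2$.

We will take $\nu=e^{-\ell/n+i\varphi}$ with $\varphi=\omega/\sqrt n+O(1/n)$, where $\ell\ge0$ is bounded and $\omega>0$ is fixed. Then
$$\nu_0=1-\frac{\ell+\omega^2/4+o(1)}n.\tag{12}$$
Since $\mathrm{res}_{k+1}\ge(\|u_k\|-\|u_{k+1}\|)/\sqrt2$, such a spiral makes ADMM $n$-slow.

### • Proof of Theorem 5.1

The construction compares two signals that agree for the relaxation $\tau=(1+\alpha)/2$ and differ for $\tau=1/2$. Their difference controls a feedback loop.

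**The nonlinear part.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $\mathbb V$ define
$$\Omega(\xi,v)=-\tfrac12|\xi|^2\chi(v/|\xi|),\qquad\Psi(\xi,v)=v\sqrt{|\xi|^2+v^2}+v^2,$$
with $\Omega(0,v)=0$. Both functions are positively homogeneous of degree two and smooth away from the origin, so their gradients are Lipschitz. They have the following properties:

- $\partial_v\Omega\le0$ everywhere, $\nabla\Omega=0$ for $v\le0$, and $\nabla\Omega=(-\xi,0)$ for $v\ge|\xi|$.
- $\nabla\Psi(\xi,0)=(0,|\xi|)$, and $\partial_v^2\Psi=2+3t-t^3\ge0$, where $t=v/\sqrt{|\xi|^2+v^2}$.

For $y=(y_0,y_1,y_2)\in\mathbb V^3$ put $\Phi(y)=\kappa[\Omega(y_0)+\Psi(y_1)+\Psi(y_2)]$. Fix $\kappa\in(0,1)$ so that $\nabla\Phi$ is nonexpansive. Write $y_i=(\xi_i,v_i)$, $o=\nabla\Phi(y)$ and $o_i=(\xi_i',v_i')$.

**The linear part.** Let $P(L)=\frac13L^n$ and $Q(L)=\frac13L(\tau+(1-\tau)L)^{n-1}$. Define a symmetric matrix polynomial $W$ by letting $y=W(L)o$ mean
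$$\begin{aligned}\xi_0&=P\xi_0'+Q\xi_1'+P\xi_2',&\xi_1&=Q\xi_0',&\xi_2&=P\xi_0',\\ v_0&=Pv_1'-Qv_2',&v_1&=Pv_0',&v_2&=-Qv_0'.\end{aligned}\tag{13}$$
There is a matrix $\mathsf M=\begin{pmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{pmatrix}$ of norm at most one such that $\mathsf A^n=0$ and
$$W(L)/L=\mathsf D+L\mathsf C(I-L\mathsf A)^{-1}\mathsf B.$$
This is a standard contractive realization, obtained as follows. For $t\in[0,1]$, the polynomial $t+(1-t)L$ is realized by $\begin{pmatrix}0&\sqrt{1-t}\\\sqrt{1-t}&t\end{pmatrix}$, whose eigenvalues are $1$ and $t-1$. Products are realized by series connection. An average of three terms is realized by parallel connection, with inputs and outputs scaled by $1/\sqrt3$. Both operations keep the norm at most one.

Now $W(L)/L$ is an average of three terms, each a constant contraction times $n-1$ such factors. The terms are the $\xi_0'\to\xi_0$ entry, the remaining $P$ entries, and the $Q$ entries. The resulting $\mathsf A$ is strictly block triangular with $n-1$ levels. All coefficients are real and act separately on the complex and real coordinates.

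**The problem.** On vectors $u=(y,a,a')$, let $R_g(y,a,a')=(\nabla\Phi(y),a',a)$. Let $R_f$ be the gradient of the quadratic form
$$(o,a',a)\mapsto\big\langle(a',o/\sqrt2),\ \mathsf M(a,o/\sqrt2)\big\rangle.$$
This form is at most $\frac12\|(o,a',a)\|^2$ in absolute value. So both maps are nonexpansive gradients.

Moreau [19] showed that a nonexpansive gradient of a convex function is the proximal map of a closed proper convex function. Applying this to $(I+R_f)/2$ and $(I+R_g)/2$ defines $f$ and $g$. As $R_f$ is linear, $f$ is quadratic on a subspace. Take a basis of that subspace as the columns of $A$, and take $B=-I$ and $\boldsymbol b=0$. Then
$$\mathcal Ru=\Big(\mathsf Do+\frac{\mathsf Ca+\mathsf B^Ta'}{\sqrt2},\ \ \mathsf Aa+\frac{\mathsf Bo}{\sqrt2},\ \ \mathsf A^Ta'+\frac{\mathsf C^To}{\sqrt2}\Big).\tag{14}$$

**PRSM is fast.** Let $L$ act on sequences by $(L\phi)_k=\tau\sum_{1\le i<k}(1-\tau)^{k-1-i}\phi_i$. Then (3) reads
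$$u_k=(L\mathcal Ru)_k+(1-\tau)^{k-1}u_1.$$
Call a sequence *negligible* if it is bounded by $C^n(3/4)^k\|u_1\|$. The operator $L$ multiplies $\sup_k(4/3)^k\|\phi_k\|$ by at most $\tau/(\tau-1/4)\le2$. So $P$, $Q$, $(I-L\mathsf A)^{-1}$ and $(I-L\mathsf A^T)^{-1}$ preserve negligibility, and we apply them only a bounded number of times. Eliminating $a,a'$ from (14) and using $W=W^T$ shows that (13) holds up to negligible terms.

The filters $P,Q$ have nonnegative kernels, and $v_0'\le0$. Up to negligible terms, it follows that $v_1\le0\le v_2$. Since $\partial_v\Psi$ is Lipschitz and nondecreasing in $v$, we get $v_1'\le\kappa|Q\xi_0'|$ and $v_2'\ge\kappa|P\xi_0'|$ in the same sense. Therefore
$$v_0\le\kappa\big(P|Q\xi_0'|-Q|P\xi_0'|\big)+\text{negligible}.$$

Let $\mathsf Z$ be the one-step delay. We have $L=\mathsf Z(\tau+(1-\tau)L)$, so $P=\mathsf Z^{n-1}Q$. A delay commutes with $Q$ and with pointwise absolute values. Hence the bracket is exactly zero.

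It follows that $\|o_0\|\le\max(v_0,0)$ is negligible. By (13), so are $y_1$ and $y_2$, hence all of $o$, and hence $u$. The bounds $\mathrm{res}_{k+1}\le C\|u_k\|$ and $\|u_1\|+\mathrm{res}_1\le C\|w_0\|$ now give the stated rate.

**ADMM is slow.** Choose $\nu$ with $\nu^n=-\kappa/3$ and argument $\omega/\sqrt n+O(1/n)$, so that $\ell=\log(3/\kappa)$. Put $\nu_0=|1+\nu|-1$. Let $P_1,Q_1$ be the values of $P,Q$ at $1/\nu$, and let $P_0,Q_0$ be their values at $1/\nu_0$. Then $P_1=-1/\kappa$. Set
$$y_0=(P_1,v_0),\quad y_1=(Q_1,0),\quad y_2=(P_1,0),\qquad v_0=\kappa P_0|Q_1|-Q_0.$$
As $n\to\infty$, (12) and a second-order expansion of $\log(\tau+(1-\tau)e^x)$ give
$$\kappa P_0\to e^{\omega^2/4},\qquad3|Q_1|\to e^{(1-\tau)\ell-\tau(1-\tau)\omega^2/2},\qquad3Q_0\to e^{(1-\tau)(\ell+\omega^2/4)}.$$
Since $2\tau-1=\alpha$,
$$v_0\to\tfrac13e^{(1-\tau)(\ell+\omega^2/4)}\big(e^{\alpha\tau\omega^2/4}-1\big).$$
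Because $\alpha>0$, we can fix $\omega$ so that this limit exceeds $1/\kappa$.

For large $n$ we then have $v_0\ge|\xi_0|$. Hence $o_0=(1,0)$, $o_1=(0,\kappa|Q_1|)$ and $o_2=(0,1)$. These values satisfy (13), with $L=1/\nu$ in its first row and $L=1/\nu_0$ in its second. Set
$$a=(\nu I-\mathsf A)^{-1}\mathsf Bo/\sqrt2,\qquad a'=(\nu I-\mathsf A^T)^{-1}\mathsf C^To/\sqrt2,$$
using $\nu_0$ in place of $\nu$ on real coordinates. By (14), $(y,a,a')$ is a spiral. ∎

### • Proof of Theorem 5.2

On the cone $\mathcal K=\{(\xi,v)\in\mathbb V:v>|\xi|\}$, put $t=|\xi|^2/v^2$ and $\phi=v^2t^2(1-t)^2$. Put $\phi=0$ elsewhere. The Hessian of $\phi$ is bounded on $\mathcal K$, and its gradient vanishes on the boundary. So $\nabla\phi$ is Lipschitz.

Fix $\kappa\in(0,1)$ small enough that $\theta=\frac12\|\cdot\|^2+\kappa\phi$ is strongly convex. We have $\nabla\theta=(a\xi,bv)$, where $a=b=1$ off $\mathcal K$, and on $\mathcal K$
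$$a=1+4\kappa t(1-t)(1-2t),\qquad b=1+2\kappa t^2(1-t)(3t-1).$$

The vectors $x$ and $z$ list the even and the odd endpoint of each edge. The map $R_g$ swaps the edges $(1,2),(3,4),\dots$. The map $R_f$ swaps $(2,3),(4,5),\dots$, fixes edge $n$, and applies $\Gamma=R_{\theta/\bar\beta}$ on edge $1$, where $\bar\beta$ is the penalty in use. After reordering the edges,
$$\mathcal R(u^1,\dots,u^n)=(\Gamma u^n,u^1,\dots,u^{n-1}).$$

**PRSM terminates.** For penalty $1$ we have $\Gamma(2y+\kappa\nabla\phi(y))=-\kappa\nabla\phi(y)$. Thus $\Gamma$ vanishes off $\mathcal K$. For $y\in\mathcal K$, Euler's identity gives $\langle-\nabla\phi(y),y\rangle=-2\phi(y)\le0$. Any two points of $\mathcal K$ have positive inner product, so the range of $\Gamma$ misses $\mathcal K$.

Hence $\Gamma^2=0$ and $\mathcal R^{2n}=0$. By (3), $u_{2n+1}=0$, and so $w_{2n+2}=0$.

**ADMM is slow.** At the point $((1+a/\bar\beta)\xi,(1+b/\bar\beta)v)$, the map $\Gamma$ multiplies the two components by
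$$r_a=\frac{\bar\beta-a}{\bar\beta+a},\qquad r_b=\frac{\bar\beta-b}{\bar\beta+b}.$$
Take this point as $u^n$. Obtain $u^i$ by multiplying its components by $\nu^{n-i}$ and $\nu_0^{n-i}$. The result is a spiral provided
$$\nu^n=r_a,\qquad\nu_0^n=r_b,\qquad\nu_0=|1+\nu|-1.$$
The middle condition is not needed if $v=0$.

If $|\bar\beta-1|\ge\kappa/100$, take $(\xi,v)=(1,0)$. Then $c\le|r_a|<1$, and a root $\nu$ with argument $1/\sqrt n+O(1/n)$ gives a spiral.

Otherwise let $t$ vary in $[\frac14,\frac25]$. On this interval $a\ge1+0.15\kappa$, so $-1<r_a\le-c$. At $t=\frac14$ we have $b=1-\frac3{128}\kappa$, so $r_b\ge c$. At $t=\frac25$ we have $b=1+\frac{24}{625}\kappa$, so $r_b<0$.

Let $\varphi=\omega/\sqrt n+O(1/n)$ be an odd multiple of $\pi/n$, where $\omega^2/4>\log(1/c)$. Define the continuous functions
$$\nu(t)=|r_a|^{1/n}e^{i\varphi},\qquad\nu_0(t)=\max(r_b,0)^{1/n}.$$
For large $n$, at $t=\frac14$,
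$$|1+\nu|\le2\cos(\varphi/2)<2-\tfrac1n\log\tfrac1c\le1+\nu_0.$$
At $t=\frac25$ we have $|1+\nu|>1=1+\nu_0$. So $|1+\nu|=1+\nu_0$ at some intermediate $t$. There $\nu_0>0$, hence $\nu_0^n=r_b$, and we have a spiral. All constants are independent of $\bar\beta$. ∎

### • Proof of Theorem 5.3

Choose orthonormal $e_1,e_2,e_3$ with $e_1^T(S_0+T_0)e_2\ne0$, and let $U=\mathrm{span}(e_1,e_2)$. Take
$$A=[e_1,e_2],\quad B=-[e_1+\omega e_3,\ e_2],\quad\boldsymbol b=0,\quad\theta_1=\tfrac\omega2\langle e_2,A\boldsymbol x_1\rangle^2,\quad\theta_2=0.$$
Components of $\lambda$ orthogonal to $e_1,e_2,e_3$ stay constant and affect neither the other variables nor the residual. We drop them.

**ADMM is slow.** The plane spanned by $e_1,e_3$ decouples. In it, $f$ and $g$ are indicators of lines at angle $\vartheta=\arctan\omega$. For every penalty, $(I+\mathcal R)/2$ acts there as $\cos\vartheta$ times a rotation through $\vartheta$. For a unit vector $u_0$ this gives $\rho_j=\sin\vartheta\cos^j\vartheta$, and the lower bound follows.

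**PRSM is fast.** The iteration is a linear map $\mathcal P_\omega$ on $(\boldsymbol x_1,\boldsymbol x_2,\lambda)\in\mathbb R^7$, depending smoothly on $\omega$. By (7) and the Lipschitz property, the powers of $\mathcal P_0$ are bounded.

Suppose $\mathcal P_0w=\zeta w$ with $|\zeta|=1$ and $w\ne0$. Apply (7) to the real and imaginary parts and add. Since $\alpha<1$, we get $x^+=z$ and $S_0(x^+-x)=T_0(z^+-z)=0$. Then (2) gives $p^++q^+=\beta(x^+-z^+)$. The left side is orthogonal to $U$ and the right side lies in $U$, so both vanish.

It follows that $x^+=z^+=z$ and $\lambda^+=\lambda=p^+$, which forces $\zeta=1$. Thus $1$ is a semisimple eigenvalue, with eigenbasis $E(e_1,0)$, $E(e_2,0)$, $E(0,e_3)$. All other eigenvalues lie strictly inside the unit disc.

The corresponding invariant subspace of $\mathcal P_\omega$ has a smoothly varying basis. In that basis $\mathcal P_\omega$ acts as $I-\omega\mathsf J+O(\omega^2)$ on coordinates $\xi\in\mathbb R^3$. To find $\mathsf J$, note that on this subspace, up to $O(\omega^2)\|\xi\|$,
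$$\langle e_1,p^++q^+\rangle=-\omega\langle e_3,q^+\rangle=\omega\xi_3,\qquad\langle e_2,p^++q^+\rangle=\omega\xi_2,\qquad\langle e_3,x^+-z^+\rangle=-\omega\xi_1.$$
By (6), $\mathsf G\mathsf J\xi=(\xi_3,\xi_2,-\xi_1)$, where $\mathsf G\succ0$ is the Gram matrix of the eigenbasis with respect to $G$. Its entries satisfy $\mathsf G_{13}=\mathsf G_{23}=0$ and $\mathsf G_{12}=e_1^T(S_0+T_0)e_2\ne0$.

Let $\mathsf J\xi=\nu\xi$ with $\xi\in\mathbb C^3\setminus\{0\}$. Then $\nu\ne0$ and $(\mathrm{Re}\,\nu)\,\xi^*\mathsf G\xi=|\xi_2|^2$. If $\xi_2=0$, the second row of $\nu\mathsf G\xi=(\xi_3,\xi_2,-\xi_1)$ gives $\xi_1=0$, and the third gives $\xi_3=0$. Hence every eigenvalue of $\mathsf J$ has positive real part.

In a Lyapunov norm for $\mathsf J$, the matrix $I-\omega\mathsf J+O(\omega^2)$ therefore has norm at most $1-c\omega$. The remaining spectrum stays uniformly inside the unit disc. So $\|\mathcal P_\omega^k\|\le C(1-c\omega)^k$, and (6) gives the residual bound. The argument is unchanged if $S_0$ depends smoothly on $\omega$ and $\mathsf G_{12}\ne0$ at $\omega=0$.

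**The inner loop.** Take $m=3$ and replace $A$ by $[e_1,e_2]A_0$, where $A_0\succ0$ is not diagonal and $\eta\beta A_0^2\prec I$. The functions $f,g$ are unchanged, and so is exact ADMM.

With one sample, the inner steps are gradient steps on a quadratic with Hessian $H=\nabla^2\theta_1+\beta A^TA$. Averaging multiplies the error relative to the subproblem minimizer by $\psi(H)$, where $\psi(t)=\frac1M\sum_{i=0}^{M-1}(1-\eta t)^i$. This coincides with an exact step using the proximal matrix
$$S=H\psi(H)(I-\psi(H))^{-1}\succeq0,$$
which is smooth in $\omega$.

At $\omega=0$ we have $H=\beta A_0^2$, and the block of $S_0$ on $U$ is $\beta\psi(H)(I-\psi(H))^{-1}$. For $M\ge2$, the function $\psi/(1-\psi)$ is strictly decreasing on $(0,1/\eta)$. This block thus has distinct eigenvalues and the same eigenvectors as $A_0$, so it is not diagonal. Hence $\mathsf G_{12}\ne0$, and the preceding argument applies. ∎
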